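# A sharp step length threshold for the dimension-free O(1/t) rate of the SQP alternating direction method with accurate predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact alternating direction method with square quadratic proximal (SQP) regularization of Bnouhachem and Rassias shortens its correction step by the factor $(1-\mu)/(1+\mu)$, where $\mu\in(0,1)$ is the weight of the square root term. We study how long this step may be. Let $\tau^*=4(1+\mu)/(2+5\mu)$. For a constant step $\tau<\tau^*$ and a sufficiently small relative error tolerance, the method converges on every solvable problem with continuous monotone operators, and it has an ergodic $O(1/t)$ rate independent of the dimension. For $\tau^*<\tau\le2$ this rate fails even with exact predictors: there are Lipschitz problems, of dimension depending on $t$, with error at least $ct^{-1+\delta}$, where $\delta>0$. We also show that, for every positive tolerance, deleting the factor from the original adaptive step rule allows cycles on a strongly monotone affine problem when the relaxation factor is close to 2.

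## 1. Introduction

Write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and the positive orthant. Let $x=(u,v,w)\in\mathbb R^n$ be split into three blocks, and put
$$F(x)=(f_1(u),f_2(v),f_3(w)),\qquad Ax=A_1u+A_2v+A_3w,$$
where the $f_i$ are monotone. Given $b\in\mathbb R^{n_0}$, the multiplier form of the structured variational inequality asks for $z=(x,\lambda)\in Z:=\mathbb R^n_+\times\mathbb R^{n_0}$ with
$$(z'-z)^\top Q(z)\ge0\quad\forall z'\in Z,\qquad Q(z)=(F(x)-A^\top\lambda,\;Ax-b).\tag{1.1}$$

Interior proximal methods replace (1.1) by a sequence of equations with positive solutions. Auslender, Teboulle and Ben-Tiba [1, 2] introduced the logarithmic-quadratic proximal (LQP) term and other homogeneous kernels for this purpose, and Silva and Eckstein [13] enlarged the class. He, Liao and Yuan [8] followed an inexact LQP prediction with an explicit LQP correction. Tao and Yuan [14] proved an ergodic $O(1/t)$ rate for the alternating direction method with LQP terms.

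The closest earlier work is that of Bnouhachem and Rassias [3]. In both the prediction and the correction they use the componentwise term
$$\operatorname{sqp}(x,y)=\tfrac12(y-x)+\mu\big(x-x^{3/2}y^{-1/2}\big),\qquad 0<\mu<1.\tag{1.2}$$
They prove convergence and an ergodic $O(1/t)$ estimate that does not depend on the dimension. With exact predictors, their correction steps are shorter than $2(1-\mu)/(1+\mu)$. The quadratic proximal method, in contrast, allows every relaxation step below 2 [6].

In this paper we show that part of this loss is unavoidable, and that the threshold is
$$\tau^*=\frac{4(1+\mu)}{2+5\mu}.\tag{1.3}$$

* For $\mu\in(0,1)$, every constant step $\tau<\tau^*$ gives convergence and a dimension-free $O(1/t)$ rate on solvable continuous problems, provided the tolerance is small enough (Theorems 4.1 and 5.1). As $\mu\to1$, the range in [3] shrinks to zero, while $\tau^*\to8/7$.
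* For $\tau^*<\tau\le2$, the worst case over all dimensions is slower by a power of $t$, even with exact predictors (Theorem 5.2).
* With inexact predictors and the adaptive steps of [3], the method can cycle if the factor $(1-\mu)/(1+\mu)$ is deleted (Corollary 4.3).

We know of no earlier lower bound on the damping needed in an SQP or LQP correction. The proof in [3] rests on the decrease of the distance to a solution. The scalar inequality behind that decrease can fail below $\tau^*$ (Remark 3.4), so we also use monotonicity between consecutive predictors. For quadratic terms this device is classical [4, 9]. Our slow example prescribes a trajectory and then interpolates an operator, as in [12]; see [5] for a recent interpolation-based lower bound with logarithmic barriers. Periodic orbits are used as counterexamples in [7].

## 2. Inexact SQP alternating direction method with a free step length

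Let $R$ and $H$ be positive definite diagonal matrices, let $\beta>0$, and set
$$G=\operatorname{diag}\big(\tfrac{1+\mu}2R,\;\tfrac1\beta H^{-1}\big),\qquad\|z\|_G^2=z^\top Gz.$$

**Assumption 2.1.** The operators $f_1,f_2,f_3$ are continuous and monotone on their closed orthants.

**Assumption 2.2.** Problem (1.1) has a nonempty solution set $Z^*$.

**Algorithm 2.1.** Choose $\mu>0$, a tolerance $\sigma\in[0,1)$ and $z^0\in\mathbb R^n_{++}\times\mathbb R^{n_0}$.

*Prediction step.* Find $\tilde z^k=(\tilde x^k,\tilde\lambda^k)$ with $\tilde x^k>0$, and an error $\xi^k$, such that
$$F(\tilde x^k)-A^\top\tilde\lambda^k+R\operatorname{sqp}(x^k,\tilde x^k)=\xi^k,\qquad\tilde\lambda^k=\lambda^k-\beta H(A\tilde x^k-b),$$
$$\|G^{-1}(\xi^k,0)\|_G\le\sigma\|z^k-\tilde z^k\|_G.\tag{2.1}$$

*Correction step.* Choose $\tau_k>0$ and determine $z^{k+1}$, with $x^{k+1}>0$, from
$$\tau_k\big[F(\tilde x^k)-A^\top\tilde\lambda^k\big]+R\operatorname{sqp}(x^k,x^{k+1})=0,\qquad\lambda^{k+1}=\lambda^k-\tau_k\beta H(A\tilde x^k-b).$$

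Since (1.2) is positively homogeneous and $G$ is diagonal, the substitution $z\mapsto G^{1/2}z$ reduces everything to $G=I$. We assume $G=I$ from now on. Put
$$m=\frac\mu{1+\mu},\qquad\nu=1-m,\qquad\text{so that}\qquad\frac1{\tau^*}=\frac12+\frac{3m}4.$$

**Remark 2.1.** The method of [3] is the case $\mu\in(0,1)$,
$$\sigma=\eta\sqrt{\frac{1-\mu}{1+\mu}},\qquad\tau_k=\theta\alpha_k,\qquad\theta=\frac{1-\mu}{1+\mu}\,\gamma,$$
where $\eta\in(0,1)$, $\gamma\in(0,2)$ and
$$\alpha_k=\frac{\nu\|x^k-\tilde x^k\|^2+\|\lambda^k-\tilde\lambda^k\|^2+(x^k-\tilde x^k)^\top\xi^k}{\|x^k-\tilde x^k+\xi^k\|^2+\|\lambda^k-\tilde\lambda^k\|^2}.\tag{2.2}$$

Our examples use a single block. To obtain three blocks, append $f_2(v)=v-1$, $f_3(w)=w-1$ and the constraint $v=w$, and start from $v=w=1$ with multiplier zero. When solved exactly, these coordinates never move.

For scalars $x>0$ and $a>-x$, write $y=x+a$ and $s=\sqrt{x/y}$, and define
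$$\Psi(x,a)=y(1-s)^2(1+2s),\qquad g(x,a)=a-m\Psi(x,a),\qquad E(x,a)=\int_0^{\max\{a,0\}}\Psi(x,r)\,dr.$$
Then $g(x,a)=2\nu\operatorname{sqp}(x,y)$. With $q=Q_j(\tilde z^k)$, the $j$-th primal coordinate of the algorithm satisfies
$$q+g(x^k_j,\tilde x^k_j-x^k_j)=\xi^k_j,\qquad\tau_kq+g(x^k_j,x^{k+1}_j-x^k_j)=0.\tag{2.3}$$
A multiplier coordinate satisfies the same equations with $g(x,a)=a$ and no error.

Direct computation gives
$$\Psi_a=1-s^3,\qquad\Psi_x=-(1-s)^2(2+s),\qquad E_x=-\frac{2(1-s)^2\max\{a,0\}}{1+s}.\tag{2.4}$$
Moreover $y\Psi=a^2(1+2s)/(1+s)^2$. Hence
$$\tfrac34a^2\le y\Psi\le a^2\quad(a\ge0),\qquad0\le y\Psi\le\tfrac34a^2\quad(a\le0).\tag{2.5}$$
As functions of $a$, $\Psi$ is convex and $\Psi_a$ is concave. The function $g(x,\cdot)$ is concave, has slope at least $\nu$, and maps $(-x,\infty)$ onto $\mathbb R$.

The next lemma compares the correction with an exact prediction.

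**Lemma 2.2.** *Let $1\le\tau\le\tau^*$, let $g(x,d)=\tau g(x,a)$, and put $\rho=\Psi(x,d)-\tau\Psi(x,a)$. Then $d$ has the sign of $a$, and*
$$d=\tau a+m\rho,\qquad\rho\ge0,\qquad|a|\le|d|\le2|a|.$$
*If $a>0$, then $\omega=\Psi(x,a)/a$ and $\Omega=\Psi_a(x,a)-\omega$ satisfy*
$$0\le\Omega\le\omega,\qquad\omega+\Omega\le1,\qquad\Omega\le\tfrac14,\qquad\rho\le\tau a\Omega\le d\,\Omega.\tag{2.6}$$

**Proof.** We omit the argument $x$. The identity for $d$ follows from the definition of $g$. Since $g$ is increasing and $g(0)=0$, $d$ has the sign of $a$ and $|d|\ge|a|$. Concavity gives $g(d/\tau)\ge g(a)$, so $d\ge\tau a$. This proves $\rho\ge0$, and also $|d|\le2|a|$ when $a\le0$.

Let $a>0$. We have $\tau-1\le(2-\mu)/(2+5\mu)\le\nu$. Thus $\nu(d-a)\le(\tau-1)g(a)\le\nu a$, which gives $d\le2a$.

The function $\omega(a)=\int_0^1\Psi_a(ra)\,dr$ is increasing and concave, vanishes at $0$, and satisfies $a\omega'(a)=\Omega$. Hence $0\le\Omega\le\omega$. Also $\omega+\Omega=1-s^3\le1$, and
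$$\Omega=\frac{2s^2}{1+s}-s^3\le s^{3/2}-s^3\le\frac14.$$
Finally,
$$\nu m\rho=\nu(d-\tau a)\le g(d)-g(\tau a)=m\tau a\,[\omega(\tau a)-\omega(a)]\le m\tau(\tau-1)a\Omega.$$
Since $\tau-1\le\nu$, this gives $\rho\le\tau a\Omega$. $\square$

## 3. Basic results

We first follow one coordinate through an exact prediction, a correction and the next prediction. Let
$$g(x,d)=\tau g(x,a),\quad y=x+a,\quad x^+=x+d,\quad a^+>-x^+,\quad h=a^+-a,\quad Y=d+h,\tag{3.1}$$
where $a^+$ is arbitrary. Thus $Y=x^++a^+-y$ is the difference of the two predictors. A function written without arguments is evaluated at $(x,a)$, and a superscript $+$ means evaluation at $(x^+,a^+)$. Define
$$V(x,a)=\frac{a^2}2-\frac m{\tau^*}E(x,a).$$
Since $0\le E\le a^2/2$, we have $\nu a^2/2\le V\le a^2/2$ when $\tau^*\ge1$.

**Theorem 3.1.** *If $1\le\tau\le\tau^*$, then*
$$(g^+-g)Y\ge\tau(V^+-V)+\tfrac12(1-\tau/\tau^*)h^2.\tag{3.2}$$

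**Proof.** For $c\in[0,1]$ put $J_c=Y(\Psi^+-\Psi)-h\rho-c(E^+-E)$. We claim that
$$J_c\le\big(\tfrac34\tau+\tfrac38(1-c)\big)h^2.\tag{3.3}$$
Granting this, take $c=\tau/\tau^*$. From $Y=\tau a+m\rho+h$ we get
$$(g^+-g)Y-\tau(V^+-V)=\big(1-\tfrac\tau2\big)h^2-mJ_c\ge(1-c)\big(1-\tfrac38m\big)h^2,$$
which implies (3.2). Both sides of (3.3) are affine in $c$, so it suffices to treat $c=0$ and $c=1$.

*Case 1: $h>0$.* Drop the term $-h\rho\le0$, and integrate along the segment $(x+rd,\,a+rh)$, $0\le r\le1$. Let $s$ take its value at the running point, and put $a_r=a+rh$ and $\kappa=\max\{a_r,0\}/(1+s)$. By (2.4), $J_c\le\int_0^1I\,dr$, where
$$I=3(1-s)h(Y-c\kappa)-(1-s)^2Y\big(sY+2(Y-c\kappa)\big).$$
If $c\kappa=0$, maximizing over $(1-s)Y$ gives $I\le9h^2/(4(2+s))$. This is at most $\frac98h^2$, which settles $c=0$. It is at most $\frac34h^2$ wherever $a_r\le0$, because there $s\ge1$.

Now let $c=1$. It remains to show that the mean of $I$ over the interval where $a_r>0$ is at most $\frac34h^2$. On that interval $s<1$. If $Y\le0$, then $I\le0$, so assume $Y>0$.

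Parametrize the interval linearly by $\vartheta\in(0,1]$ and put $\chi=\min\{\vartheta,\frac12\}$. Then $a_r\ge\chi Y$. Indeed, if $a\ge0$, then $a_r=a+\vartheta h\ge\chi(2a+h)\ge\chi Y$. If $a<0$, then $a_r=\vartheta a^+$ and $Y\le a^+$.

Suppose $\kappa>Y$. Then $a<0$, since $a\ge0$ gives $\kappa\le a^+\le Y$. So $Y<h$, and
$$I=(Y-\kappa)(1-s)\big[3h-2(1-s)Y\big]-s(1-s)^2Y^2\le0.$$

Otherwise write $\kappa=(1-p)Y$, where $0\le p\le p_0:=1-\chi/(1+s)$. Maximizing over $(1-s)Y$ again gives
$$I\le\frac{9p^2h^2}{4(s+2p)}\le\frac{9p_0^2h^2}{4(s+2p_0)}\le\frac98(1-\chi)h^2.$$
The last in equality follows from
$$(1-\chi)(s+2p_0)-2p_0^2=s\,[1-\chi-2p_0(1-p_0)]\ge0.$$
The mean of $\chi$ is $3/8$. Hence the mean of $I$ is at most $\frac{45}{64}h^2\le\frac34h^2$.

*Case 2: $h\le0$ and $a\le0$.* Here $E=E^+=0$, $Y\le d\le0$ and $x^++a>0$. By $\Psi_x\le0$ and convexity in $a$,
$$\Psi^+-\Psi\ge\Psi^+-\Psi(x^+,a)\ge|h|\big[(1-|a|/x^+)^{-3/2}-1\big]\ge\frac{3|a||h|}{2x^+}.$$
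By (2.5),
$$\rho\le\Psi(x,d)\le\frac{3d^2}{4x^+}\le\frac{3|a||d|}{2x^+}.$$
Therefore $J_c\le0$.

In the remaining cases $h\le0<a$. Then $E^+\le E$, so it suffices to show $J_1\le\frac34\tau h^2$.

*Case 3: $-a\le h\le0<a$.* Now $0\le a^+\le Y$. By (2.4), the function $x'\mapsto Y\Psi(x',a^+)-E(x',a^+)$ is nonincreasing. So replacing $x^+$ by $x$ can only increase $J_1$.

Let $S$ be the mean of $\Psi_a(x,\cdot)$ over $[a^+,a]$. The trapezoid bound for the convex function $\Psi(x,\cdot)$ yields
$$J_1\le|h|\big[-(d-|h|/2)S+\rho+a\omega\big].$$
As a function of $|h|\in[0,a]$, $S$ is concave and decreases from $\omega+\Omega$ to $\omega$. Thus
$$\omega+\Omega(1-|h|/a)\le S\le\omega+\Omega.$$
Using (2.6), the bracket is at most
$$-(d-a)\omega+|h|\Big(\frac{d\,\Omega}a+\frac{\omega+\Omega}2\Big)\le|h|\Big(\Omega+\frac{\omega+\Omega}2\Big)\le\frac34|h|.$$

*Case 4: $h<-a<0$.* We have $E^+=0$, $E\le a^2/2$ and $|h|\rho\le\tau h^2/4$.

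If $Y\ge0$, then $|a^+|\le d-a\le a$ and $x^++a^+\ge y$, so (2.5) gives $\Psi^+\le3a^2/(4y)\le\Psi$. If $Y<0$, then $Y(\Psi^+-\Psi)\le|Y|\Psi\le(|h|-a)a$. In both cases
$$J_1\le(|h|-a)a+\frac{a^2}2+\frac{\tau h^2}4\le\Big(\frac12+\frac\tau4\Big)h^2\le\frac34\tau h^2.\qquad\square$$

The term $h^2$ controls steps that are large relative to the coordinate itself. The next lemma is a discrete analogue of the known bound of $\int\phi'^4/\phi^2$ by a multiple of $\int\phi''^2$ for positive functions; compare [11]. Put
$$X=\frac{a^2}{2x+a},\qquad U=\frac{a^3}{2x+a}.$$
Since $2x+a>|a|$, we have $X\le|a|$ and $|U|\le a^2$.

**Lemma 3.2.** *If $1\le\tau\le\tau^*$, then $X^2/576\le U-U^++17h^2$.*

**Proof.** If $|h|\ge|a|/2$, then $X^2+U^+-U\le2a^2+(a^+)^2\le17h^2$.

Otherwise use the same segment as before, and let $X_r$ and $U_r$ be the running values. Then $a_r$ has the sign of $d$, and $|a|/2\le|a_r|\le3|d|/2$. The denominator $2x+a$ grows by a factor of at most 6, so $X_r\ge X/24$. Differentiating,
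$$\frac{dU_r}{dr}\le4X_r|h|-\frac{2d}{a_r}X_r^2\le4X_r|h|-\frac43X_r^2\le12h^2-X_r^2.$$
Integration completes the proof. $\square$

The constant $\tau^*$ arises from the quantity
$$\Delta=(x^+)^2-x^2-2\tau g(x,a)y=d^2-2ad+2my\Psi(x,d).$$

**Lemma 3.3.** *There is an absolute constant $C_0$ such that*
$$\Delta\le-2\tau(1-\tau/\tau^*)a^2+C_0|a|X\qquad(1\le\tau\le\tau^*).$$
*For $0<\tau\le1$ one has $\Delta\le-\tau(1-2m)a^2$.*

**Proof.** For the first assertion, normalize $2x+a=1$, so that $|a|X=|a|^3$. If $|a|\le1/10$, then $\Psi(x,d)=3d^2/(4x)+O(|a|^3)$ and $d=\tau a+O(a^2)$. Hence
$$\Delta=\big(\tau^2-2\tau+\tfrac32m\tau^2\big)a^2+O(|a|^3),$$
and the coefficient equals $-2\tau(1-\tau/\tau^*)$. If $|a|>1/10$, it is enough that $\Delta$ is bounded. This follows from $m\Psi(x,d)=d-\tau a+\tau m\Psi(x,a)$ and (2.5).

For the second assertion, $x^+$ is a positive convex function of $\tau$, so $\Delta$ is convex in $\tau$. It vanishes at $\tau=0$. At $\tau=1$ it is at most $-(1-2m)a^2$, by (2.5). $\square$

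**Remark 3.4.** For $y=1$ and $x\to0$, we have $\Delta\to\tau(\tau-2\nu)$. This is positive for $\tau>2/(1+\mu)$, which is smaller than $\tau^*$ when $\mu>1/2$. So the inequality $\Delta\le0$ does not cover our range.

We now return to inexact predictors. Write $D_k=\|z^k-\tilde z^k\|$.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, and suppose that either*

(a) *$0<\mu<2$ and $1\le\tau_k\le\bar\tau<\tau^*$ for all $k$; or*

(b) *$0<\mu<1$ and $0<\underline\tau\le\tau_k\le1$ for all $k$.*

*There are $\sigma_0,c,C>0$, depending only on $\mu$ and on $\bar\tau$ or $\underline\tau$, with the following property. For every run with $\sigma\le\sigma_0$ there are numbers $0\le W_k\le CD_k^2$ such that, for all $z\in Z$,*
$$\|z^{k+1}-z\|^2+W_{k+1}+2\tau_k(\tilde z^k-z)^\top Q(z)\le\|z^k-z\|^2+W_k-cD_k^2.\tag{3.4}$$
*Moreover, $\|z^{k+1}-z^k\|\le CD_k$ and $D_0\le C\operatorname{dist}(z^0,Z^*)$.*

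**Proof.** We treat (a) first. Put $\epsilon=1-\bar\tau/\tau^*$ and $\tau=\tau_k$.

*Step 1: an exact scalar step.* By Lemmas 3.3 and 3.2 and Young's inequality, there is $K_1>0$ with
$$\Delta\le-\epsilon a^2+K_1(U-U^++17h^2).$$
Let $K=\max\{68K_1/\epsilon,\,4K_1/\nu\}$ and $W=KV+K_1U$. Then $K_1a^2\le W\le Ca^2$ and $|\nabla W|\le C|a|$. Theorem 3.1 gives
$$\Delta+W^+-W-\frac K\tau(g^+-g)Y\le-\epsilon a^2.\tag{3.5}$$
For a multiplier coordinate, (3.5) holds with $g=a$ and $W=Ka^2/2$. Indeed, its left side is then $-\tau(2-\tau)a^2-K(1/\tau-1/2)h^2$.

*Step 2: errors.* Let $P(x,r)>0$ solve $g(x,P-x)=r$. With $s=\sqrt{x/P}$,
$$P_r=\frac1{\nu+ms^3},\qquad P_x=\frac{\nu-2m+3ms}{\nu+ms^3},\qquad r=(P-x)\Big(\nu+\frac{2ms^2}{1+s}\Big).$$
Consequently
$$P_r+|P_x|\le C,\qquad|r|\,(P_r+|P_x|)+P\,|1-P_r|\le C|P-x|.\tag{3.6}$$

Fix a primal coordinate of the actual run. Let $x,x^+$ be its iterates, $y=x+a$ and $y^+=x^++a^+$ its predictors, and $e,e^+$ its errors at iterations $k$ and $k+1$. The corresponding coordinates of $Q$ are $q=e-g$ and $q^+=e^+-g^+$, and
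$$x^+=P(x,\tau(g-e)),\qquad y^+=P(x^+,g^+).$$
Compare these with
$$x^\circ=P(x,\tau g),\qquad y^\circ=P(x^\circ,g^+).$$
Inequality (3.5) applies to $x,y,x^\circ,y^\circ$, with the same values $g$ and $g^+$. Put $\mathcal E=(|a|+|a^+|+|e|)(|e|+|e^+|)$.

By the first bound in (3.6), $|x^+-x^\circ|\le C|e|$ and $|y^+-y^\circ|\le C|x^+-x^\circ|$. For $r$ between $\tau g$ and $\tau(g-e)$, we have $|P(x,r)-x|\le C(|a|+|e|)$. For $x'$ between $x^+$ and $x^\circ$, we have $|P(x',g^+)-x'|\le|a^+|+C|e|$. Integrating the second bound in (3.6) over these two intervals gives
$$|g|\,|x^+-x^\circ|+|g^+|\,|y^+-y^\circ|\le C\mathcal E.$$
It follows that
$$(q^+-q)(y^+-y)=-(g^+-g)(y^\circ-y)+O(\mathcal E).$$
The gradient bound gives $W(x^+,a^+)=W(x^\circ,y^\circ-x^\circ)+O(\mathcal E)$.

On the first interval, the derivative of $r\mapsto P(x,r)^2-2ry$ is $2(PP_r-y)=O(|a|+|e|)$. Hence
$$(x^+)^2-x^2+2\tau qy\le\Delta+C(|a|+|e|)|e|,\tag{3.7}$$
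where $\Delta$ belongs to the exact step. Finally, $x^+-x+\tau q=m\Psi(x,x^+-x)\ge0$. So, for every $z_j\ge0$, the left side of (3.7) is at least
$$(x^+-z_j)^2-(x-z_j)^2+2\tau q(y-z_j).$$

*Step 3: summation.* Let $\widehat W_k$ be the sum of $W$ over all coordinates at iteration $k$. Monotonicity of $Q$ gives
$$\sum(q^+-q)(y^+-y)\ge0,\qquad(\tilde z^k-z)^\top Q(\tilde z^k)\ge(\tilde z^k-z)^\top Q(z).$$
Together with (2.1), Steps 1 and 2 yield
$$\|z^{k+1}-z\|^2-\|z^k-z\|^2+2\tau_k(\tilde z^k-z)^\top Q(z)+\widehat W_{k+1}-\widehat W_k\le-\epsilon D_k^2+C_1\sigma(D_k^2+D_{k+1}^2).$$
For small $\sigma$, (3.4) follows with $W_k=\widehat W_k-C_1\sigma D_k^2\ge0$ and $c=\epsilon/2$.

In case (b), the second part of Lemma 3.3 and (3.7) give (3.4) with $W_k=0$, again for small $\sigma$. In both cases $|x^+-x|\le2|a|+C|e|$, which bounds $\|z^{k+1}-z^k\|$.

For the last assertion, (2.3) gives $Q(\tilde z^0)=z^0-\tilde z^0+(\xi^0+m\Psi,0)$, with $\Psi$ evaluated componentwise. For $z^*\in Z^*$, (2.5) then gives
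$$0\le(\tilde z^0-z^*)^\top Q(\tilde z^0)\le-(\nu-\sigma)D_0^2+(1+\sigma)D_0\|z^0-z^*\|.$$
It remains to take $\sigma_0\le\nu/2$. $\square$

## 4. Convergence of the method

**Theorem 4.1.** *Under the hypotheses of Theorem 3.5, every run with $\sigma\le\sigma_0$ converges to a point of $Z^*$.*

**Proof.** Take $z\in Z^*$ in (3.4). Then $\|z^k-z\|^2+W_k$ is nonincreasing and $\sum D_k^2<\infty$. So $\{z^k\}$ is bounded, and $D_k$, $W_k$ and $z^{k+1}-z^k$ tend to zero.

Let $z^\infty$ be a cluster point. Passing to the limit in (3.4) gives $(z^\infty-z)^\top Q(z)\le0$ for all $z\in Z$. By continuity of $Q$, $z^\infty\in Z^*$. The nonincreasing sequence $\|z^k-z^\infty\|^2+W_k$ has a subsequence tending to zero, so $z^k\to z^\infty$. $\square$

With larger tolerances, convergence can fail for steps below 2. In the following example the predictor is $\tilde x^k=x^k$. Any inner solver that starts at $x^k$ and stops as soon as (2.1) holds returns this point.

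**Theorem 4.2.** *Let $\mu>0$, $0<\sigma<1$ and*
$$\frac2{1+(1+\mu)^2\sigma^2}<\tau<2.\tag{4.1}$$
*There is a problem with strongly monotone affine operators and a unique solution on which Algorithm 2.1 has a nonconstant periodic run with $\tau_k\equiv\tau$ and $\tilde x^k=x^k$. Along this run, $\alpha_k\equiv1/(1+\sigma^2)$.*

**Proof.** Let $\varrho=1-n^{-1/2}$ and $x=(1,\varrho,\dots,\varrho^{n-1})$. Let $T$ be the cyclic shift, $(Tx)_j=x_{j+1}$. Define $q$ by
$$\tau q_j=-g(x_j,x_{j+1}-x_j).$$
All limits below are taken as $n\to\infty$.

For $j<n$ we have $\tau q_j=\gamma_0x_j$, where $\gamma_0=-g(1,\varrho-1)\sim1-\varrho$. Also $\tau q_n\to-\nu$. The vector $(T-\varrho I)x$ is $1-\varrho^n$ times the last unit vector. Hence $q=Mx$, where
$$\tau M=\gamma_0I-J(T-\varrho I)$$
for a scalar $J\to\nu$. The symmetric part $M_s$ of $M$ satisfies
$$\tau M_s=\gamma_1I+\frac J2(I-T)^\top(I-T),\qquad\gamma_1=\gamma_0-J(1-\varrho)\sim m(1-\varrho).$$
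So $M_s$ is positive definite for large $n$.

Let $\bar x$ be the constant vector with the same mean as $x$. Then $\|\bar x\|\le1$, $(1-\varrho)\|x\|^2\to1/2$ and $\|(I-T)x\|\to1$. Therefore
$$\tau(x-\bar x)^\top M_s(x-\bar x)\to\frac{m+\nu}2=\frac12,\qquad\tau^2\|q\|^2\to\nu^2.$$
Set $A=c_nM_s^{1/2}$ and $b=A\bar x$, with $c_n>0$ chosen so that $\sigma\|Ax-b\|=\|q\|$. By (4.1),
$$\Big(1-\frac\tau2\Big)c_n^2\to\frac{(2-\tau)\nu^2}{\tau\sigma^2}<1.$$
Fix $n$ so large that $M_s\succ0$ and $(1-\tau/2)c_n^2<1$.

Let $B=\frac12(I+T)(I-T)^{-1}$ on vectors of mean zero, and let $B=0$ on constant vectors. Then $B$ is skew-symmetric. Define
$$F(x')=Mx'+A^\top\big(\tau B-(1-\tau/2)I\big)(Ax'-b).$$
The symmetric part of its matrix is $[1-(1-\tau/2)c_n^2]M_s\succ0$. Since $A$ is invertible and $\bar x>0$, the unique solution is $(\bar x,A^{-\top}F(\bar x))$.

Put
$$x^k=T^kx,\qquad r^k=Ax^k-b=T^kr^0,\qquad\lambda^k=\tau(B+\tfrac12I)r^k.$$
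Each $r^k$ has mean zero, so $\lambda^k-\lambda^{k+1}=\tau r^k$. With $\tilde x^k=x^k$ and $\tilde\lambda^k=\lambda^k-r^k$, we obtain
$$\xi^k=F(x^k)-A^\top\tilde\lambda^k=T^kq.$$
The correction equations therefore hold by the definition of $q$. Moreover $\|\xi^k\|=\sigma\|r^k\|=\sigma D_k$. This verifies (2.1), and (2.2) gives $\alpha_k=1/(1+\sigma^2)$. $\square$

**Corollary 4.3.** *Let $\mu,\eta\in(0,1)$, and let $\sigma$ be as in Remark 2.1. The adaptive rule $\tau_k=\theta\alpha_k$ admits a nonconstant periodic run on a strongly monotone affine problem whenever*
$$\theta_c:=\frac{2(1+\sigma^2)}{1+(1+\mu)^2\sigma^2}<\theta\le2.$$

**Proof.** Apply Theorem 4.2 with $\tau=\theta/(1+\sigma^2)$. $\square$

We always have $\theta_c<2$. So the convergence theorem of [3] becomes false, for every $\mu$ and $\eta$, if the factor $(1-\mu)/(1+\mu)$ is removed from the step. As $\eta\to1$, $\theta_c$ tends to $4/((1+\mu)(2-\mu^2))$.

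## 5. Convergence Rate

As in [3], consider the averages
$$\bar z_t=\frac1{\Upsilon_t}\sum_{k=0}^t\tau_k\tilde z^k,\qquad\Upsilon_t=\sum_{k=0}^t\tau_k.$$
For problems scaled so that $\operatorname{dist}(z^0,Z^*)\le1$, put
$$\operatorname{Gap}_t=\sup\{(\bar z_t-z)^\top Q(z):z\in Z,\ \|z-z^0\|\le2\}.$$
We say that the *dimension-free $O(1/t)$ rate* holds if $(t+1)\operatorname{Gap}_t$ is bounded over all such problems satisfying Assumption 2.1, all runs and all $t$.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.5, every run with $\sigma\le\sigma_0$ satisfies*
$$(\bar z_t-z)^\top Q(z)\le\frac{\|z-z^0\|^2+C\operatorname{dist}(z^0,Z^*)^2}{2\Upsilon_t}\qquad\forall z\in Z,$$
*where $C$ depends only on $\mu$ and the bound on the steps.*

**Proof.** Sum (3.4) over $k=0,\dots,t$, and use the bounds on $W_0$ and $D_0$. $\square$

We now prove the lower bound. It also shows that the tolerance in Theorem 5.1 must tend to zero as the step approaches $\tau^*$.

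**Theorem 5.2.** *Let $\mu>0$ and $0\le\sigma<1$. Suppose that $\hat\tau=(1+\sigma)\tau$ satisfies $\tau^*<\hat\tau\le2$, and let*
$$0<\delta<\delta^*:=\frac{\hat\tau-\tau^*}{4(\hat\tau+\tau^*-\hat\tau\tau^*)}.$$
*There is $c>0$ such that, for every sufficiently large $t$, some finite-dimensional problem has a run with $\tau_k\equiv\tau$, $\operatorname{dist}(z^0,Z^*)\le1$ and*
$$\operatorname{Gap}_t\ge c\,t^{-1+\delta}.$$
*Its operators are monotone with Lipschitz constant at most $1+1/\tau$. If $\sigma=0$, all predictors are exact.*

**Proof.** The iterates will be a travelling Gaussian bump that widens while its norm grows. We work first in $\ell^2(\mathbb Z)$, without linear constraints.

*Step 1: the trajectory.* Put
$$B=2\Big(\frac1{\tau^*}+\frac1{\hat\tau}-1\Big)>0,\qquad\epsilon=B(\delta^*-\delta)>0.$$
These constants satisfy
$$\frac{B+1}2-\frac{3m}4=\frac1{\hat\tau},\qquad\frac12+\Big(\frac14-\delta\Big)B=\frac1{\hat\tau}+\epsilon.\tag{5.1}$$
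For a large number $L_0$, define
$$L_k=\sqrt{L_0^2+Bk},\qquad M_k=L_k^{2\delta-1/2},\qquad\zeta=\frac{j-k}{L_k},\qquad x^k_j=M_ke^{-\zeta^2/2}.$$
Then $N_k:=\|x^k\|=\pi^{1/4}L_k^{2\delta}(1+O(1/L_k))$. Until $L_0$ is fixed, all constants are independent of $L_0$ and of the indices.

Define $q^k$ and $y^k>0$ componentwise by
$$\tau q^k=-g(x^k,x^{k+1}-x^k),\qquad q^k+g(x^k,y^k-x^k)=\sigma(x^k-y^k).$$
By (2.3), this is a run with predictors $y^k$ for any operator satisfying $F(y^k)=q^k$. Introduce the skew operator
$$(Sy)_j=\frac{y_{j+1}-y_{j-1}}{2\tau},$$
and put $r^k=q^k-Sy^k$ and $\hat r^k=\tau L_k^2r^k/\epsilon$.

*Step 2: expansions.* We claim that each of the sequences $\phi^k=y^k$ and $\phi^k=\hat r^k$ has the form
$$\phi^k_j=x^k_j\Big(1+\frac{\Pi(\zeta)}{L_k}\Big)+O\big(M_kL_k^{-2}e^{-\zeta^2/4}\big)\tag{5.2}$$
for a fixed polynomial $\Pi$, and that
$$\tau(Sy^k)_j=x^k_j-x^{k+1}_j+O\big(M_kL_k^{-2}e^{-\zeta^2/4}\big).\tag{5.3}$$

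Write $\omega=\zeta/L_k$ and $\iota=L_k^{-2}$. Then
$$\frac{x^{k+1}_j}{x^k_j}=(1+B\iota)^{\delta-1/4}\exp\frac{2\omega+B\omega^2-\iota}{2(1+B\iota)},\qquad\frac{x^k_{j\pm1}}{x^k_j}=e^{\mp\omega-\iota/2}.$$
Replacing $j$ by $j\pm1$ replaces $\omega$ by $\omega\pm\iota$. By homogeneity and the implicit function theorem, $y^k_j/x^k_j$ and $r^k_j/x^k_j$ are fixed analytic functions of $(\omega,\iota)$ on some square $|\omega|,|\iota|\le\omega_0$.

Give $\omega$ weight one and $\iota$ weight two, and let dots denote terms of higher weight. From $g(1,a)=a-\frac34ma^2+O(|a|^3)$ and (5.1),
$$\frac{\tau q^k_j}{x^k_j}=-\omega-\frac{\omega^2-\iota}{\hat\tau}+\epsilon\iota+\cdots,\qquad\frac{y^k_j}{x^k_j}=1+\frac\omega{\hat\tau}+\cdots,$$
$$\frac{\tau(Sy^k)_j}{x^k_j}=-\omega-\frac{\omega^2-\iota}{\hat\tau}+\cdots.$$
Thus
$$\tau r^k_j/x^k_j=\epsilon\iota+c_1\omega\iota+c_2\omega^3+O(\omega^4+\iota^2).$$
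This proves (5.2) and (5.3) for $|\omega|\le\omega_0$.

For all $j$ and large $L_0$, we have $|\log(x^{k+1}_j/x^k_j)|\le C+\zeta^2/10$. Formula (1.2) and the bound $y^k_j\le x^k_j+|q^k_j|/\nu$ then show that $x^{k+1}_j$, $q^k_j$, $y^k_j$ and $r^k_j$ are $O(M_ke^{-\zeta^2/3})$. When $|\zeta|>\omega_0L_k$, this is $O(M_kL_k^{-4}e^{-\zeta^2/4})$. The claim follows.

From (5.2), by differentiating the polynomial term in $k$ for the second estimate, we get
$$\|\phi^k-x^k\|\le\frac{CN_k}{L_k},\qquad\|(\phi^{k+1}-x^{k+1})-(\phi^k-x^k)\|\le\frac{CN_k}{L_k^2}.\tag{5.4}$$

For $k<l$ put $\varrho=(l-k)/L_l$. Then
$$L_l-L_k\le B\varrho,\qquad|\langle\phi,\psi\rangle|\le CN_kN_le^{-\varrho^2/16}\tag{5.5}$$
whenever $|\phi_j|\le CM_ke^{-\zeta_k^2/4}$ and $|\psi_j|\le CM_le^{-\zeta_l^2/4}$. Here $\zeta_k$ and $\zeta_l$ are the values of $\zeta$ at the two times. The second bound follows from $\zeta_k^2+\zeta_l^2\ge\varrho^2/2$ and the Cauchy–Schwarz inequality.

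*Step 3: monotonicity of all pairs.* We show that, for large $L_0$,
$$\langle r^k-r^l,\,y^k-y^l\rangle>\|r^k-r^l\|^2\qquad(k<l).\tag{5.6}$$
Let $\Sigma=N_k^2/L_k^2+N_l^2/L_l^2$. By (5.4) and (5.5),
$$\frac\tau\epsilon\langle r^k-r^l,\,y^k-y^l\rangle\ge\Big[\frac12-C(1+B\varrho)e^{-\varrho^2/16}\Big]\Sigma,\qquad\|r^k-r^l\|^2\le\frac{C\Sigma}{L_0^2}.$$
Hence there is a constant $\Lambda$ such that (5.6) holds for $\varrho>\Lambda$ and all large $L_0$.

Let $\varrho\le\Lambda$, and allow constants to depend on $\Lambda$. Then $L_l/L_k=1+O(1/L_0)$. Consider the indices with $L_l\le j-l\le2L_l$. For real times $s\in[k,l]$, the corresponding $\zeta$ lies between 1 and a constant, so
$$\partial_s\log x^s_j=\frac\zeta{L_s}+O(L_s^{-2})\ge\frac1{2L_s}.$$
Integrating in $s$ and summing squares over these indices gives
$$\|x^k-x^l\|\ge cN_k(l-k)/L_k.$$
By (5.4) and $1-L_k^2/L_l^2=B(l-k)/L_l^2$, both $y^k-y^l$ and $(\tau L_k^2/\epsilon)(r^k-r^l)$ differ from $x^k-x^l$ by at most $CN_k(l-k)/L_k^2$. Their relative errors are therefore $O(1/L_0)$. For large $L_0$, the left side of (5.6) is at least $\epsilon\|x^k-x^l\|^2/(2\tau L_k^2)$, while the right side is at most $C\|x^k-x^l\|^2/L_k^4$. This proves (5.6).

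For large $L_0$ we also have $N_k\ge0.9N_0$, and (5.4) gives
$$\langle r^k,\,y^k-z\rangle>\|r^k\|^2\qquad\text{whenever }\|z\|\le N_0/2.\tag{5.7}$$
Fix $L_0$ so that (5.6) and (5.7) hold.

*Step 4: the gap.* Let $\bar y$ be the average of $y^0,\dots,y^t$, and let $z=N_0x^{t+1}/(2N_{t+1})\ge0$. Sum (5.3), and apply (5.5) with $l=t+1$ and $\varrho_k=(t+1-k)/L_{t+1}$. Since $S$ is skew,
$$\tau(t+1)\langle\bar y-z,Sz\rangle\ge\frac{N_0}2(N_{t+1}-N_0)-\frac{CN_0N_{t+1}}{L_{t+1}^2}\sum_{k=0}^t(1+B\varrho_k)^2e^{-\varrho_k^2/16}.$$
The sum is $O(L_{t+1})$. Thus, for large $t$,
$$\langle\bar y-z,Sz\rangle>\frac{N_0N_{t+1}}{4\tau(t+1)}.\tag{5.8}$$

*Step 5: a finite-dimensional operator.* Restrict $x^k$, $y^k$, $q^k$, $z$ and $S$ to the indices $|j|\le J$, and recompute $r^k=q^k-Sy^k$. The scalar equations of the run remain exact. As $J\to\infty$, all restricted vectors converge in $\ell^2$. So, for large $J$, the finitely many strict inequalities (5.6), (5.7) and (5.8), with indices at most $t$ and test points $0$ and $z$, remain true.

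Prescribe $T(y^k)=r^k$ for $k\le t$, and $T(0)=T(z)=0$. By (5.6) and (5.7), $I-2T$ is nonexpansive on this finite set. Kirszbraun's theorem [10] states that a nonexpansive map from a subset of a Euclidean space into that space extends to a nonexpansive map on the whole space. Hence $T$ extends to a monotone, 1-Lipschitz map.

The operator $F=S+T$ is monotone and $(1+1/\tau)$-Lipschitz, and
$$F(y^k)=q^k\quad(k\le t),\qquad F(0)=0,\qquad F(z)=Sz.$$
Divide all vectors by $N_0$, and replace $F$ by $F(N_0\,\cdot)/N_0$. The initial point is now within distance 1 of the solution $0$, and within distance $3/2$ of the test point. Since $N_{t+1}/N_0\ge ct^\delta$, (5.8) proves the theorem. $\square$

**Corollary 5.3.** *Suppose that the predictors are exact.*

(i) *Let $\mu\in(0,1)$ and $\tau_k\equiv\tau\in(0,2]$. The dimension-free $O(1/t)$ rate holds if $\tau<\tau^*$ and fails if $\tau>\tau^*$.*

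(ii) *Let $\mu\in(0,1)$ and $\tau_k=\theta\alpha_k$, with $0<\theta\le2(1+\mu)$. On problems without linear constraints, the rate holds if $\theta<4(1+\mu)^2/(2+5\mu)$ and fails if $\theta$ exceeds this number.*

(iii) *For the uncorrected scheme $z^{k+1}=\tilde z^k$, the rate holds if $0<\mu<2$ and fails if $\mu>2$.*

**Proof.** Apply Theorems 5.1 and 5.2. In (ii), formula (2.2) gives $\alpha_k\equiv1/(1+\mu)$. Statement (iii) is the case $\tau=1$. $\square$

## 6. Numerical Values of the Thresholds

Table 1 evaluates the formulas above. Its second column bounds $\theta$ in [3], and also bounds the steps of [3] when the predictors are exact.

Table 1: The range of [3] and the thresholds of this paper.

| $\mu$ | $2(1-\mu)/(1+\mu)$ | $\tau^*$ | Threshold for $\theta$ in Corollary 5.3(ii) | $\theta_c$ as $\eta\to1$ |
|---|---|---|---|---|
| 0.01 | 1.9604 | 1.9707 | 1.9904 | 1.9803 |
| 0.1 | 1.6364 | 1.7600 | 1.9360 | 1.8273 |
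| 0.5 | 0.6667 | 1.3333 | 2.0000 | 1.5238 |
| 0.9 | 0.1053 | 1.1692 | 2.2215 | 1.7691 |

The experiments in [3] use $\mu=0.01$. At this value, a convergence theorem covering all $\eta<1$ cannot enlarge the interval for $\theta$ by more than 1.02%.

We have not decided the endpoint $\tau=\tau^*$. For the adaptive rule with general linear constraints or large tolerances, our examples bound the admissible range from above but do not determine it.
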